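# Detection Limits for Fuzzy Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic check on any clustering is whether the data support more than one center. The weighted fuzzy $c$-means (WFCM) density of Wu, Zhu, and Zhang (2026) makes this a testing problem, but its theory keeps the centers a fixed distance apart. We ask how far $k$ centers in $\mathbb R^d$ can spread while $n$ observations still look like a single cluster.

With weights bounded below, the answer is $n^{-1/\min(2s,\,d+4)}$, with a logarithmic gain when the two exponents tie. Here $s$ is the order to which $k$ point charges can cancel their visible multipole terms. We prove that $s=2$ for $k\le d$ and $s=3$ for $d<k<2d$, and for large $k$ we find the boundary at every fuzziness parameter $m$. When $d\ge5$, it jumps at $m=d/(d-1)$ and has an isolated spike at $m=d/(d-2)$, caused by Newton's shell theorem. The likelihood-ratio test attains the boundary in all cases.

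We also determine the minimax rate for estimating the centers without separation and show that maximum likelihood attains it. Finally, we prove that the likelihood-ratio statistic has a finite null limit for every $(d,k,m)$, and we identify the limit when $k\le d$ or $d=1$.

## 1 Introduction

Soft clustering is most attractive when subgroups overlap. It is then least clear whether the fitted prototypes are really different, and an analyst needs to know which differences a sample of a given size can reveal.

Fuzzy $c$-means (Bezdek, 1981) has no sampling model in which to pose this question. Wu, Zhu, and Zhang (2026) supplied one by exponentiating a weighted version of its loss. They proved consistency and asymptotic normality of the maximum likelihood estimator (MLE) for separated centers. They also proposed a center-equality statistic, which they calibrate by a bootstrap because their theorems exclude its null hypothesis. Merging components are well understood in finite mixtures (Heinrich & Kahn, 2018; Doss et al., 2023). The WFCM density is not a mixture of its one-center densities, however, and it behaves differently.

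### 1.1 Our Contributions

We determine the separation at which several centers can be distinguished from one (Theorem 1). The WFCM energy is a power of the Riesz potential of the centers, and the normalizing constant erases any additive constant in the energy. A configuration is therefore hard to detect when its potential imitates $(|x|^2+\kappa)^{-1/(m-1)}$ at infinity. We find how well a positive measure can do this (Theorem 2), which gives the phase diagram in $m$.

We prove that the MLE has Hellinger risk $O(n^{-1/2})$ uniformly over all arrangements of the centers. It estimates the centers at the exact minimax rate, which stops deteriorating with $k$ once $4k-2>d+4$ (Theorem 3). The main tool is a local envelope bound that survives the collision of centers.

We show that the likelihood-ratio statistic converges in law under the null (Theorem 4). The explicit limits cover the test of one center against two in every dimension.

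### 1.2 Organization

Section 2 fixes the model, Section 3 introduces the masking order, Section 4 states the theorems, and Section 5 discusses their scope. The supplementary materials give the proofs and the related literature.

## 2 Notation and Preliminaries

Fix $d\ge1$, $k\ge2$, and $m>1$, and put $q=2/(m-1)$. We write $|x|$ for the Euclidean norm, $\omega=x/|x|$, and $(b)_j=b(b+1)\cdots(b+j-1)$. The Hausdorff and Hellinger distances are $d_H$ and $\mathrm{Hel}$.

The WFCM density with centers $V=(v_1,\dots,v_k)$, weights $w_j$, and scale $\sigma$ is proportional to
$$\exp\Big[-\sigma^{-2}\Big\{\sum_j(w_j|x-v_j|^2)^{-1/(m-1)}\Big\}^{-(m-1)}\Big].$$
Set $a_j=w_j^{-q/2}/\sum_lw_l^{-q/2}$, $\lambda=\sigma^{-2}(\sum_lw_l^{-q/2})^{-2/q}$, and $\mu=\sum_ja_j\delta_{v_j}$. With $\theta=(\lambda,a,V)$, the density becomes
$$f_\theta=\frac{e^{-\lambda M_\mu}}{Z_\theta},\qquad M_\mu=U_\mu^{-2/q},\qquad U_\mu(x)=\int|x-v|^{-q}\,d\mu(v).$$

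We keep the compactness assumptions of Wu et al. (2026), expressed in these coordinates, and drop separation:
$$\Theta=[\lambda_-,\lambda_+]\times\mathcal A\times\{|v|\le R\}^k,\qquad \mathcal A=\Big\{a:\ a_j\ge\varepsilon,\ \sum_ja_j=1\Big\}.$$
Here $0<\lambda_-<\lambda_+$, $R>0$, and $0<\varepsilon<1/k$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on $(d,k,m)$ and these bounds. We also write $V$ for the set of centers. Since $M_\mu$ is a power mean of squared distances,
$$\operatorname{dist}(x,V)^2\le M_\mu(x)\le\min\Big\{\varepsilon^{-2/q}\operatorname{dist}(x,V)^2,\ \max_j|x-v_j|^2\Big\}.\tag{1}$$
Thus $Z_\theta\asymp1$, $f_\theta\le Ce^{-c|x|^2}$, and the densities are uniformly bounded below on bounded sets.

The null set $\Theta_0\subset\Theta$ consists of the parameters whose centers all coincide. Its densities are spherical Gaussians. For $n\ge2$ independent observations, let $\ell_n$ be the exact log-likelihood, let $\hat\theta_n$ be a measurable maximizer over $\Theta$, and put
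$$\Lambda_n=2\Big\{\max_\Theta\ell_n-\max_{\Theta_0}\ell_n\Big\}.$$
For $k=2$, this is the center-equality statistic of Wu et al. (2026), computed on $\Theta$.

## 3 A Multipole Framework for Merging Centers

**The far field.** For a compactly supported probability measure $\mu$ and large $|x|$, the binomial series gives
$$U_\mu(x)=\sum_{j\ge0}|x|^{-q-j}G_j^\mu(\omega),\qquad M_\mu(x)=\sum_{j\ge0}|x|^{2-j}P_j^\mu(\omega),\tag{2}$$
where $G_j^\mu$ is the homogeneous Gegenbauer polynomial
$$G_j^\mu(x)=\sum_{l\le j/2}\frac{(-1)^l2^{j-2l}(q/2)_{j-l}}{l!\,(j-2l)!}\,(x\cdot x)^l\int|v|^{2l}(x\cdot v)^{j-2l}\,d\mu(v).\tag{3}$$
Each $P_j^\mu$ is a fixed polynomial in $G_1^\mu,\dots,G_j^\mu$, and conversely. It has degree at most $j$ in $\omega$, depends only on moments of order at most $j$, and scales by $t^j$ when $\mu$ is dilated by $t$. If $\mu$ has mean $\bar v$ and covariance $\Sigma$, then
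$$P_0^\mu=1,\qquad P_1^\mu=-2\,\bar v\cdot\omega,\qquad P_2^\mu=|\bar v|^2+\operatorname{tr}\Sigma-(q+2)\,\omega^\top\Sigma\omega.\tag{4}$$

**Masking.** Let $s\ge2$ be an integer. We say that $\mu$ *masks to order $s$* if it is not a point mass and, for some $\kappa\in\mathbb R$,
$$M_\mu(x)=|x|^2+\kappa+O(|x|^{2-s})\quad\text{as }|x|\to\infty.$$
Equivalently,
$$U_\mu(x)=(|x|^2+\kappa)^{-q/2}+O(|x|^{-q-s}).\tag{5}$$
The *masking order* $s_k\in\{2,3,\dots,\infty\}$ is the supremum of such $s$ over all $\mu=\sum_{j\le k}a_j\delta_{v_j}$ with $a\in\mathcal A$.

For example, take $d=1$, $m=2$, and equal weights at $\pm\Delta$. Then
$$M_\mu(x)=x^2-3\Delta^2+\frac{4\Delta^4}{x^2+\Delta^2}.$$
Normalization removes $-3\Delta^2$, leaving only a narrow bump near the centers.

**Two sources of information.** A configuration of diameter $\Delta$ perturbs the energy by about $\Delta^2$ on a volume $\Delta^d$. It also leaves a far field of size $\Delta^s|x|^{2-s}$. The two contributions balance at $s_*=(d+4)/2$, which motivates the definitions
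$$\psi_s(\Delta)=\begin{cases}\Delta^s,&s<s_*,\\ \Delta^{s_*}\sqrt{\log(e+1/\Delta)},&s=s_*,\\ \Delta^{s_*},&s>s_*,\end{cases}\qquad r_n(s)=\begin{cases}n^{-1/(2s)},&s<s_*,\\ (n\log n)^{-1/(d+4)},&s=s_*,\\ n^{-1/(d+4)},&s>s_*.\end{cases}$$
For $s\ge2$,
$$\psi_s(r_n(s))\asymp n^{-1/2},\qquad \psi_s(\Delta)/\Delta\ \text{ is increasing}.\tag{6}$$

## 4 Theory

We first express the detection boundary through the masking order and then compute that order.

**Theorem 1 (Detection boundary).** *For every $\alpha\in(0,1)$, there are positive constants $L_\alpha,C_\alpha,c_\alpha$ such that the following hold for all $n\ge2$.*

*(i) The test that rejects when $\Lambda_n>L_\alpha$ has size at most $\alpha$. Its power is at least $1-\alpha$ at every $\theta\in\Theta$ with $\operatorname{diam}V\ge C_\alpha r_n(s_k)$.*

*(ii) There are $\theta_0\in\Theta_0$ and $\theta\in\Theta$, with $\operatorname{diam}V=c_\alpha r_n(s_k)$, at which the two error probabilities of every test sum to at least $1-\alpha$.*

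**Theorem 2 (Masking order).**

*(i) For every $m>1$, we have $s_k=2$ if $k\le d$, $s_k=3$ if $d<k<2d$, and $s_k\ge4$ if $k\ge2d$.*

*(ii) Let $d\ge2$, read $d/(d-2)$ as $\infty$ when $d=2$, and define*
$$s_\infty=\begin{cases}\infty,&1<m\le\frac d{d-1},\\[2pt] 4,&\frac d{d-1}<m<\frac d{d-2},\\[2pt] \infty,&m=\frac d{d-2},\\[2pt] 2\big\lceil\frac d2-\frac1{m-1}\big\rceil,&m>\frac d{d-2}.\end{cases}$$
*Then $s_k\le s_\infty$ for all $k$. Moreover, $r_n(s_k)=r_n(s_\infty)$ for all $k\ge k_0(d,m)$.*

Thus the boundary is $n^{-1/5}$ on the line, and it is $n^{-1/4}$ whenever $k\le d$. The theorem gives the boundary for every $k$ when $d\le3$ or $s_\infty=4$. Table 1 illustrates the dependence on $m$.

*Table 1. Detection boundary for $d=10$ and large fixed $k$.*

| $m$ | $(1,\frac{10}9]$ | $(\frac{10}9,\frac54)$ | $\frac54$ | $(\frac54,\frac43]$ | $(\frac43,\frac32]$ | $(\frac32,\infty)$ |
|---|---|---|---|---|---|---|
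| Boundary | $n^{-1/14}$ | $n^{-1/8}$ | $n^{-1/14}$ | $n^{-1/8}$ | $n^{-1/12}$ | $n^{-1/14}$ |

At both critical values of $m$, the uniform measure on the unit sphere is invisible from outside. Its exterior energy $M_\mu$ is $|x|^2-1$ at $m=d/(d-1)$, and it is $|x|^2$ at the Newtonian value $m=d/(d-2)$. Between these values, masking beyond order four would force $|v|^2$ to have negative variance.

**Estimation.** An estimator must distinguish all pairs of configurations, so it faces a different cancellation order. That order does not depend on $m$.

**Theorem 3 (Minimax optimality of the MLE).** *We have $\sup_\Theta\mathbb E_\theta\mathrm{Hel}(f_{\hat\theta_n},f_\theta)\le Cn^{-1/2}$. If $\hat V_n$ is the set of centers of $\hat\theta_n$ and $\tilde V$ ranges over all estimators, then*
$$\inf_{\tilde V}\sup_\Theta\mathbb E_\theta d_H(\tilde V,V)\asymp\sup_\Theta\mathbb E_\theta d_H(\hat V_n,V)\asymp\begin{cases}n^{-1/(d+4)},&d<4k-6,\\ (n\log n)^{-1/(d+4)},&d=4k-6,\\ n^{-1/(4k-2)},&d>4k-6.\end{cases}$$

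For Gaussian location mixtures in fixed dimension, the minimax Wasserstein rate is $n^{-1/(4k-2)}$ for every $k$ (Doss et al., 2023). On the line, WFCM centers can be estimated at rate $n^{-1/5}$ for any fixed $k$.

**Calibration.** Let $W$ be a standard Gaussian vector in the space of traceless symmetric $d\times d$ matrices with the Frobenius inner product. Denote its eigenvalues by $\eta_1\ge\dots\ge\eta_d$.

**Theorem 4 (Null limit).** *Let the truth be $\theta_0\in\Theta_0$, with $\lambda_-<\lambda_0<\lambda_+$ and common center $|v_0|<R$. For every $(d,k,m)$, the statistic $\Lambda_n$ converges in law to a finite variable $\Lambda$ whose law does not depend on $\theta_0$.*

*(i) If $k\le d$, then, for all $m$ and $\varepsilon$,*
$$\Lambda=\sum_{i<k}\eta_i^2+\frac1{d-k+1}\Big(\sum_{i<k}\eta_i\Big)^2.$$

*(ii) If $d=1$ and $\mathbb B$ is two-sided Brownian motion, then*
$$\Lambda=\max_\nu\Big\{2\int h_\nu\,d\mathbb B-\int h_\nu^2\,dy\Big\},\qquad h_\nu(y)=M_\nu(y)-y^2+(q+1)\int v^2\,d\nu.$$
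*The maximum is over mean-zero measures $\nu=\sum_{j\le k}a_j\delta_{v_j}$ on $\mathbb R$ with $a\in\mathcal A$.*

For two centers and $d\ge2$, the limit is $\frac d{d-1}\eta_1^2$, which is $\chi^2_2$ in the plane. For $k=d$, it is $\chi^2_{(d-1)(d+2)/2}$.

## 5 Discussion

The fuzziness parameter does more than soften memberships. With enough centers, it also decides which configurations can pass for a single cluster. The likelihood-ratio test attains the resulting boundary without being told the masking order.

The results concern a correctly specified model, exact likelihoods, and fixed $(d,k,m)$. Their constants are not claimed to be uniform in $m$ or as $\varepsilon\to0$. We do not determine the smallest $k$ that reaches a given masking order above four, which is a problem about minimal cubature formulas. We also do not derive the null law for merging two centers while others remain separate.

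## References

Anderson, T. W., & Stephens, M. A. (1972). Tests for randomness of directions against equatorial and bimodal alternatives. *Biometrika, 59*.

Bezdek, J. C. (1981). *Pattern recognition with fuzzy objective function algorithms*. Plenum.

Bingham, C. (1974). An antipodally symmetric distribution on the sphere. *Annals of Statistics, 2*.

Doss, N., Wu, Y., Yang, P., & Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics, 51*.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics, 37*.

Ekvall, K. O., Hössjer, O., Bottai, M., & Albin, J. M. P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

Françoise, J.-P., & Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *Journal of Functional Analysis, 146*.

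Gassiat, E., & van Handel, R. (2014). The local geometry of finite mixtures. *Transactions of the AMS, 366*.

Heinrich, P., & Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics, 46*.

Ho, N., & Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics, 44*.

Ibragimov, I. A., & Has'minskii, R. Z. (1981). *Statistical estimation: Asymptotic theory*. Springer.

Landkof, N. S. (1972). *Foundations of modern potential theory*. Springer.

Le, D., Pham, T., Rinaldo, A., & Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Möller, H. M. (1979). Lower bounds for the number of nodes in cubature formulae. In *Numerische Integration*. Birkhäuser.

Nguyen, H., Le, D., Rinaldo, A., & Ho, N. (2026). On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

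Seymour, P. D., & Zaslavsky, T. (1984). Averaging sets: A generalization of mean values and spherical designs. *Advances in Mathematics, 52*.

van den Dries, L. (1998). *Tame topology and o-minimal structures*. Cambridge University Press.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS, 9*.

Wu, Q., Zhu, Z., & Zhang, A. R. (2026). Statistical inference for fuzzy clustering. arXiv:2601.02656.

Wu, Y., & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics, 48*.

Yu, J., Cheng, Q., & Huang, H. (2004). Analysis of the weighting exponent in the FCM. *IEEE Transactions on Systems, Man, and Cybernetics B, 34*.

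Zhang, Y., & Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

---

# Supplementary Materials

## A Properties of the WFCM Likelihood

For $\theta,\theta'\in\Theta$, write
$$D=D_{\theta,\theta'}=\log(f_{\theta'}/f_\theta)=\lambda M_\mu-\lambda'M_{\mu'}+\beta,\qquad\beta=\log(Z_\theta/Z_{\theta'}).$$
The terms of $D$ can cancel to high order. The first lemma compares norms despite such cancellation.

**Lemma A.1 (Analytic families).** *Let $\Psi$ be a real-analytic map from a neighborhood of a compact set $\Pi\subset\mathbb R^N$ into a Banach space $\mathcal X$. Let $\mathcal L\subset\mathcal X^*$ separate points. Then there are finitely many $L_i\in\mathcal L$ and a constant $C$ with $\|\Psi(p)\|\le C\sum_i|L_i\Psi(p)|$ on $\Pi$.*

*Proof.* By compactness, it suffices to work near one point $p_0$. The ring of analytic germs at $p_0$ is Noetherian and local, with maximal ideal $\mathfrak m$. Hence the ideal $I$ generated by $\{L\Psi:L\in\mathcal L\}$ is generated by finitely many $L_i\Psi$. Put $S=\sum_i|L_i\Psi|$.

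Take any $L\in\mathcal X^*$ and $r\ge1$. The Taylor coefficients of $\Psi$ of degree below $r$ span a finite-dimensional space, on which $L$ agrees with a linear combination of members of $\mathcal L$. Thus $L\Psi\in I+\mathfrak m^r$. Krull's intersection theorem, $\bigcap_r(I+\mathfrak m^r)=I$, gives $L\Psi\in I$. Consequently $|L\Psi|\le C_LS$ on some neighborhood of $p_0$.

If the conclusion failed near $p_0$, there would be $p_j\to p_0$ with $\|\Psi(p_j)\|>jS(p_j)$. The vectors $j\Psi(p_j)/\|\Psi(p_j)\|$ would be weakly bounded and have norm $j$, contradicting the uniform boundedness principle. ∎

Given $z\in\mathbb R^d$, $r>0$, and a constant $K$, call a center $v$ *inner* if $|v-z|\le r/K$ and *outer* if $|v-z|\ge Kr$. Let $A(z,r)=\{r/2\le|x-z|\le2r\}$.

**Lemma A.2 (Annuli and balls).** *There are $K\ge4$, $C$, and a finite set $\Gamma\subset\mathbb Z+q\mathbb Z$ for which the following hold.*

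*(i) Suppose every center of $\theta$ and $\theta'$ is inner or outer, and both parameters have an inner center. Then $D(z+t\omega)=\sum_{\gamma\in\mathbb Z+q\mathbb Z}t^\gamma D_\gamma(\omega)$ on $A(z,r)$. The $D_\gamma$ depend on $r$ only through the inner–outer partition, and $N_\gamma=\|D_\gamma\|_\infty$ satisfies*
$$\sum_\gamma N_\gamma r^\gamma\le C\min\Big\{\sum_{\gamma\in\Gamma}N_\gamma r^\gamma,\ \ r^{-d/2}\|D\|_{L^2(A(z,r))}\Big\}.\tag{7}$$

*(ii) If all centers are outer, then $\sup_{B(z,r)}|D|\le Cr^{-d/2}\|D\|_{L^2(B(z,r))}$.*

*(iii) If $\max_j|v_j|\le\Delta$, then the expansion of $M_\mu$ in (2) holds for $|x|\ge K\Delta$, and $\|P_j^\mu\|_\infty\le C(K\Delta/2)^j$.*

*Proof.* Let $\mathcal X$ be the Banach algebra of series $\phi=\sum_{\gamma\in\mathbb Z+q\mathbb Z}t^\gamma\phi_\gamma(\omega)$ with continuous coefficients and norm $\sum_\gamma2^{|\gamma|}\|\phi_\gamma\|_\infty$. A series that vanishes on $A(0,1)$ is zero. Indeed, $\sum_\gamma e^{\gamma\zeta}\phi_\gamma(\omega)$ then vanishes on the strip $|\operatorname{Re}\zeta|<\log2$, and averaging against $e^{-\gamma\zeta}$ along the imaginary axis recovers $\phi_\gamma(\omega)$.

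Fix one of the finitely many partitions. For inner centers, put $\xi_j=(v_j-z)/r$. For outer centers, put $\xi_j=r(v_j-z)/|v_j-z|^2$ and $\pi_j=|\xi_j|^q$. Then
$$\frac{M_\mu(z+rt\omega)}{r^2}=t^2\Big\{\sum_{\rm inner}a_j\Big(1-\frac{2\omega\cdot\xi_j}t+\frac{|\xi_j|^2}{t^2}\Big)^{-q/2}+\sum_{\rm outer}a_j\pi_jt^q\big(1-2t\,\omega\cdot\xi_j+t^2|\xi_j|^2\big)^{-q/2}\Big\}^{-2/q}.\tag{8}$$
Treat $a,\xi,\pi$ as independent variables in the compact set $a\in\mathcal A$, $|\xi_j|\le1/K$, $|\pi_j|\le K^{-q}$. For large $K$, the expression in braces is within $\varepsilon/2$, in $\mathcal X$, of the constant $\sum_{\rm inner}a_j\ge\varepsilon$. Binomial series therefore make (8) an analytic $\mathcal X$-valued map near that compact set. The braces depend on $r$ and $t$ only through $rt$, which gives the stated independence of $r$. Boundedness of (8), with $z=0$ and $r=K\Delta$, gives the coefficient bound in (iii), and larger $r$ give the expansion.

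The series $\phi=r^{-2}D(z+rt\omega)$ is analytic in the variables of both parameters and linear in $(\lambda,\lambda',\beta/r^2)$. By homogeneity, we may restrict this last vector to the unit sphere. Apply Lemma A.1 first to the functionals $\phi\mapsto\phi_\gamma(\omega)$, and then to integration against functions in $L^2(A(0,1))$. This gives
$$\|\phi\|\le C\sum_{\gamma\in\Gamma}\|\phi_\gamma\|_\infty,\qquad\|\phi\|\le C\|\phi\|_{L^2(A(0,1))}.$$
Since $\phi_\gamma=r^{\gamma-2}D_\gamma$, (7) follows.

For (ii), let $u_j=a_j|z-v_j|^{-q}/U_\mu(z)$ be the fuzzy memberships of $z$. For $|y|\le1$,
$$M_\mu(z+ry)=M_\mu(z)\Big\{\sum_ju_j\big(1-2y\cdot\xi_j+|y|^2|\xi_j|^2\big)^{-q/2}\Big\}^{-2/q}.$$
As a continuous function of $y$, $D(z+ry)$ is thus analytic in $(u,\xi,u',\xi')$, which ranges over a compact set. It is linear in $(\lambda M_\mu(z),\lambda'M_{\mu'}(z),\beta)$. Lemma A.1 again bounds the supremum norm by the $L^2$ norm. ∎

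Put $B_*=B(0,9KR)$ and $\rho=\rho(\theta,\theta')=\|D\|_{L^2(B_*)}$.

**Lemma A.3 (Tails and centers).** *Uniformly on $\Theta^2$,*
$$|D(x)|\le C\rho|x|^2\ \text{ for }|x|\ge KR,\qquad \mathrm{Hel}^2(f_\theta,f_{\theta'})\asymp\mathrm{KL}(f_\theta,f_{\theta'})\asymp\rho^2,\tag{9}$$
$$|\beta|^{1/2}+d_H(V,V')\le C\rho^{1/s_*}.\tag{10}$$

*Proof.* Use (7) with $z=0$ and $r=KR$. All centers are inner and all exponents are at most $2$, which gives the tail bound. In particular, $\|D\|_{L^2(B)}\le C_B\rho$ for every bounded set $B$.

On $B_*$, the function $D$ is uniformly bounded, so $\mathrm{Hel}^2=\int f_\theta(e^{D/2}-1)^2\ge c\rho^2$. The tail bound gives
$$\mathrm{Hel}^2\le\mathrm{KL}=\int f_\theta(e^D-1-D)\le\tfrac12\int\max(f_\theta,f_{\theta'})D^2\le C\rho^2.$$

If $\beta>0$, then (1) gives $D\ge\beta/2$ on a ball of radius $c\sqrt\beta$ about a point of $V'$. Hence $\beta^{s_*}\le C\rho^2$. The case $\beta<0$ is symmetric. Now let $\delta=d_H(V,V')$, and suppose by symmetry that $v'\in V'$ has distance $\delta$ from $V$. By (1), $D\ge\lambda_-\delta^2/2-|\beta|$ on $B(v',c\delta)$. So either $|\beta|\ge\lambda_-\delta^2/4$ or $\rho^2\ge c\delta^{d+4}$. Both cases give (10). ∎

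**Lemma A.4 (Local envelope).** *For $\theta\in\Theta$ and $h>0$, let $F(x)=\sup\{|D_{\theta,\theta'}(x)|:\rho(\theta,\theta')\le h\}$. Then $\int F^2f_\theta\le Ch^2$.*

*Proof.* By (9), it suffices to bound $\int_{B_*}F^2$. By (10), every eligible $\theta'$ has $d_H(V,V')\le\delta$ and $|\beta|\le\delta^2$, where $\delta=Ch^{1/s_*}$. Fix $z\in V$, consider the points $x\in B_*$ whose nearest center in $V$ is $z$, and put $t=|x-z|\le10KR$. We split these points into three regions that do not depend on $\theta'$.

*Region 1: $t\le2K\delta$.* Here $F\le C\delta^2$ by (1). The contribution is at most $C\delta^{d+4}\le Ch^2$.

*Region 2: $t>2K\delta$, and no $v\in V$ has $t/(2K)<|v-z|<2Kt$.* These values of $t$ form at most $k$ intervals. On one such interval $J$, Lemma A.2(i) applies with $r=t$ to every eligible $\theta'$. For each $\theta'$, the partition is constant on $J$ by connectedness, so the $N_\gamma$ are constant too. By (7),
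$$|D(x)|\le C\sum_{\gamma\in\Gamma}N_\gamma t^\gamma,\qquad N_\gamma^2t^{2\gamma+d}\le C\int_{A(z,t)}D^2.$$
Integrating the second inequality against $dt/t$ gives $N_\gamma^2\int_Jt^{2\gamma+d-1}dt\le Ch^2$. Since $\Gamma$ is finite, the contribution of $J$ is at most
$$C\sum_{\gamma\in\Gamma}\Big(\sup_{\theta'}N_\gamma^2\Big)\int_Jt^{2\gamma+d-1}\,dt\le Ch^2.$$

*Region 3: $t>2K\delta$, and $t/(2K)<u<2Kt$ with $u=|v-z|$ for some $v\in V$.* Fix $v$. These points lie within $2Ku$ of $z$. Their distance from $V\cup V'$ is at least $t-\delta\ge u/(4K)$. Cover them by a bounded number of balls of radius $u/(4K^2)$ centered at such points. By Lemma A.2(ii), each ball contributes at most $Ch^2$. ∎

We use the following facts about definability. The real field with exponentiation, $\mathbb R_{\exp}$, is o-minimal (Wilkie, 1996). In an o-minimal structure, every definable family of sets is a VC class, and every definable function of one variable is eventually monotone (van den Dries, 1998, Chapters 5 and 3). Let $\mathbb G_n$ denote the centered and scaled empirical process.

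**Proposition A.5 (Uniform likelihood bound).** *There is $c_1>0$ such that, for all $\theta\in\Theta$, $n$, and $t\ge1$, the following holds with $\mathbb P_\theta$-probability at least $1-C/t^2$:*
$$\ell_n(\theta')-\ell_n(\theta)\le t^2-c_1n\rho(\theta,\theta')^2\quad\text{for all }\theta'\in\Theta.\tag{11}$$
*In particular, $\mathbb P_\theta\{\sqrt n\,\rho(\theta,\hat\theta_n)>t\}\le C/t^2$.*

*Proof.* The functions $\lambda M_\mu-\lambda'M_{\mu'}+\beta$, with $\beta$ free, form a definable family and hence a VC-subgraph class. Such a class with envelope $F$ satisfies $\mathbb E\sup|\mathbb G_nD|^2\le C\,\mathbb EF^2$, where $C$ depends only on the VC index (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Continuity in $\theta'$ ensures measurability. Lemma A.4 therefore gives
$$\mathbb E_\theta\sup_{\rho\le h}|\mathbb G_nD|^2\le Ch^2.$$
Choose $c_1$ with $\mathrm{KL}\ge2c_1\rho^2$. The left side of (11) equals $\sqrt n\,\mathbb G_nD-n\mathrm{KL}$, so failure requires $\sqrt n\,\mathbb G_nD>t^2+c_1n\rho^2$ for some $\theta'$. Let $j\ge0$ be the least integer with $\sqrt n\rho\le2^jt$. Then $t^2+c_1n\rho^2\ge c4^jt^2$. By Chebyshev's inequality, failure with a given $j$ has probability at most $C4^{-j}t^{-2}$. Sum over $j$. ∎

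Finally, suppose that $V\cup V'$ lies within distance $\Delta\le2R$ of a point $z$ with $|z|\le R$. Taking moments about $z$, define
$$Q_j=\lambda P_j^\mu-\lambda'P_j^{\mu'}+\beta\mathbf 1\{j=2\}.$$

**Lemma A.6 (Far-field information).** *In this setting the following hold, with constants that may depend on $j$ and $s$.*

*(i) For each $j\ge0$, $\rho\ge c\,\psi_j(\Delta)\Delta^{-j}\|Q_j\|_\infty$. Hence $\rho\ge c\,\psi_s(\Delta)\max_{j\le s}\Delta^{-j}\|Q_j\|_\infty$ for each integer $s$.*

*(ii) If $\lambda=\lambda'$ and $M_\mu-M_{\mu'}=\kappa+O(|x|^{2-s})$ for an integer $s\ge2$, then $\rho\le C\psi_s(\Delta)$.*

*Proof.* For $K\Delta\le r\le4KR$, inequality (7) gives $\|Q_j\|_\infty^2r^{d+4-2j}\le C\int_{A(z,r)}D^2$. Integrate against $dr/r$ and use
$$\int_{K\Delta}^{4KR}r^{d+3-2j}\,dr\asymp\Delta^{-2j}\psi_j(\Delta)^2.$$
This proves (i), since $\psi_j\ge c\psi_s$ on $(0,2R]$ for $j\le s$.

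In (ii), take $\kappa=0$ if $s=2$. Otherwise $\kappa=P_2^\mu-P_2^{\mu'}=O(\Delta^2)$. By (1) and Lemma A.2(iii), the function $g=\lambda(M_\mu-M_{\mu'}-\kappa)$ satisfies
$$|g(x)|\le C\Delta^2\min\{1,\Delta/|x-z|\}^{s-2}.$$
Thus $g$ is uniformly bounded and $\int g^2f_\theta\le C\psi_s(\Delta)^2$. The claim follows from $D=g-\log\int e^gf_\theta$ and $|\log\int e^gf_\theta|\le C\int|g|f_\theta$. ∎

## B Proof for the Detection Boundary

**Distance from the null.** Let $\theta\notin\Theta_0$, let $\theta'\in\Theta_0$ have center $z$, and put $\Delta=\max_j|v_j-z|\ge\frac12\operatorname{diam}V$. We claim that
$$\rho(\theta,\theta')\ge c\,\psi_{s_k}(\Delta).\tag{12}$$
If $s_k>s_*$, this is (10). Otherwise $s=s_k$ is finite. Let $\nu$ be the image of $\mu$ under $v\mapsto(v-z)/\Delta$. Writing $\operatorname{osc}$ for maximum minus minimum, Lemma A.6(i) gives
$$\rho\ge c\,\psi_s(\Delta)\Big\{\|P_1^\nu\|_\infty+\operatorname{osc}P_2^\nu+\sum_{3\le j\le s}\|P_j^\nu\|_\infty\Big\}.$$
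The expression in braces is continuous on the compact set of configurations with $a\in\mathcal A$ and $\max_j|v_j|=1$. At a zero, $\nu$ would have mean zero and would not be a point mass. It would then mask to order $s_k+1$, which is impossible. This proves (12).

**Completion of Theorem 1.** Choose $t\ge1$ so that the failure probability in Proposition A.5 is at most $\alpha$, and set $L_\alpha=2t^2$. If $\theta\in\Theta_0$, then (11) implies $\Lambda_n\le L_\alpha$. For any other $\theta$, (11) and (12) imply
$$\Lambda_n\ge2\Big\{\ell_n(\theta)-\max_{\Theta_0}\ell_n\Big\}\ge cn\,\psi_{s_k}\big(\tfrac12\operatorname{diam}V\big)^2-2t^2.$$
By (6), this exceeds $L_\alpha$ when $\operatorname{diam}V\ge C_\alpha r_n(s_k)$ with $C_\alpha$ large. This proves (i).

For (ii), let $s=\min(s_k,\lfloor s_*\rfloor+1)$, so that $r_n(s)=r_n(s_k)$. Take a configuration of diameter one that masks to order $s$, and dilate it by $c_\alpha r_n(s)$ with $c_\alpha\le\min(1,R)$. Compare it with $\delta_0$ at the same $\lambda$. By Lemma A.6(ii), (6), and (9), the two product laws have Kullback–Leibler divergence at most $Cc_\alpha^2$. Pinsker's inequality gives (ii) for small $c_\alpha$. ∎

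## C Proof for the Masking Order

**Orders two to four.** By (4), masking to order three means mean zero and covariance a positive multiple of $I$. This requires $k\ge d+1$. Conversely, for such $k$ it is achieved by standardizing any $k$ equally weighted points that span $\mathbb R^d$ affinely. If $k\ge2d$, equal weights on $\pm e_1,\dots,\pm e_d$ and $k-2d$ copies of the origin also give $P_3^\mu=0$, and hence order four.

It remains to show that order four requires $k\ge2d$. We may assume $d\ge2$. By (5), $G_3^\mu=0$, so (3) shows that $\int(x\cdot v)^3d\mu$ is divisible by $x\cdot x$. After scaling and rotating, $Y\sim\mu$ has mean zero, covariance $I$, and $\mathbb E(x\cdot Y)^3=3g|x|^2x_1$ for some $g\in\mathbb R$. Polarization gives
$$\mathbb E\{(u\cdot Y)(u'\cdot Y)Y\}=g\{(u\cdot u')e_1+u_1u'+u_1'u\}.\tag{13}$$
Choose $u\perp e_1$ with $u\cdot v\ne0$ at every atom off the axis $\mathbb Re_1$. Consider the subspace
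$$\mathcal W=\{(u\cdot Y)(u'\cdot Y):\ u'\perp u,\ u'\perp e_1\}\subset L^2(\mu).$$
If one of these products vanishes, then $u'\cdot Y$ vanishes both off and on the axis, so $u'=0$. Hence $\dim\mathcal W=d-2$. By (13) and the covariance condition, $\mathcal W$ is orthogonal to the orthonormal functions $1,Y_1,\dots,Y_d$.

Suppose $k\le2d-1$. Then these functions and $\mathcal W$ span $L^2(\mu)$. By (13), the function $(u\cdot Y)(Y_1-g)$ is orthogonal to $1,Y_1,\dots,Y_d$, so it lies in $\mathcal W$. Thus $Y_1-g=u'\cdot Y$ off the axis, for some $u'\perp e_1$. Since $u'\cdot Y=0$ on the axis,
$$|u'|^2=\mathbb E\{(u'\cdot Y)(Y_1-g)\}=0.$$
Therefore $(Y_1-g)^2$ vanishes off the axis, and so it is orthogonal to $\mathcal W$ and to $Y_2,\dots,Y_d$. Its orthogonal expansion is
$$(Y_1-g)^2=1+g^2+gY_1.$$
At an atom off the axis this reads $0=1+2g^2$, a contradiction. This proves Theorem 2(i).

**A radial moment problem.** Put $b=(q+2-d)/2$ and $T=|Y|^2$. Direct differentiation gives $(\nabla^2)^j|x|^{-q}=4^j(q/2)_j(b)_j|x|^{-q-2j}$, where $\nabla^2$ is the Laplacian. By Pizzetti's formula, the mean of an analytic function over a small sphere of radius $r$ is obtained by applying $\sum_jr^{2j}(\nabla^2)^j/\{4^jj!(d/2)_j\}$ at its center. For large $|x|$, the rotational average of $U_\mu$ is therefore
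$$\sum_{j\ge0}\frac{(q/2)_j(b)_j}{j!\,(d/2)_j}\,\mathbb ET^j\,|x|^{-q-2j}.$$
Compare this with the binomial series of $(|x|^2+\kappa)^{-q/2}$. By (5), masking to order $s$ implies
$$(b)_j\,\mathbb ET^j=(d/2)_j(-\kappa)^j\qquad\text{whenever }2j<s.\tag{14}$$
For rotation-invariant $\mu\ne\delta_0$, this condition is also sufficient. Every masking measure has $\mathbb ET>0$. The following four cases are, in order, the four ranges of $m$ in Theorem 2(ii).

*Case $b\ge d/2$.* Take $T\sim\mathrm{Beta}(d/2,\,b-d/2)$, or $T=1$ if $b=d/2$. Then (14) holds for all $j$ with $\kappa=-1$.

*Case $0<b<d/2$.* The equations for $j=1,2$ would give
$$\frac{\mathbb ET^2}{(\mathbb ET)^2}=\frac{1+2/d}{1+1/b}<1.$$
This is impossible, so $s\le4$. The choice $T=1$ attains order four.

*Case $b=0$.* The choice $T=1$, $\kappa=0$ satisfies every equation.

*Case $b<0$.* The equation for $j=1$ forces $\kappa>0$. Let $J=\lceil1-b\rceil\ge2$. In the product $(-1)^J(b)_J=\prod_{i=0}^{J-1}(-b-i)$, the last factor is nonpositive and all the others are positive. The equation for $j=J$ therefore fails, and $s\le2J$.

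To attain $2J$, start with the density for $T$ proportional to $t^{d/2-1}(1+t)^{b-1-d/2}$. Its moments of order $j\le J-1$ equal $(-1)^j(d/2)_j/(b)_j$, so they satisfy (14) with $\kappa=1$. Truncate this density to $[0,L]$. On $[1,2]$, add the unique polynomial of degree at most $J-1$ that restores the moments of orders $0,\dots,J-1$. This polynomial tends to zero as $L\to\infty$, so the corrected density is positive on $(0,L)$ for large $L$. Note that $2J=2\lceil d/2-1/(m-1)\rceil$.

**Completion of Theorem 2.** We have shown that $s_k\le s_\infty$. For each finite $s\le s_\infty$, we have also found a measure that masks to order $s$ and whose support is a sphere or a ball.

Seymour and Zaslavsky (1984) prove the following. Given a probability measure of full support on a path-connected space and finitely many continuous integrable functions, for every sufficiently large $k$ there are $k$ points over which the averages of these functions equal their integrals. Apply this to the monomials of degree at most $s$, with $s=\min(s_\infty,\lfloor s_*\rfloor+1)$. The resulting equal-weight measure masks to order $s$. Hence $s\le s_k\le s_\infty$ for large $k$, and $r_n(s_k)=r_n(s_\infty)$. ∎

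## D Proof for the Minimax Rate

Put $s=2k-1$, so that the claimed rate is $r_n(s)$. The main step is the inequality
$$\rho(\theta,\theta')\ge c\,\psi_s\big(d_H(V,V')\big).\tag{15}$$
If $s>s_*$, this is (10). Assume therefore that $s\le s_*$, so that $d\ge4k-6\ge k\ge2$, and that $d_H(V,V')>0$.

**Recovering complex moments.** Let $\Delta=\operatorname{diam}(V\cup V')$ and $z\in V$. Let $\nu,\nu'$ be the images of $\mu,\mu'$ under $v\mapsto(v-z)/\Delta$, and let $\Sigma,\Sigma'$ be their covariances. Put
$$\mathcal E=\max_{j\le s}\Delta^{-j}\|Q_j\|_\infty,\qquad\delta=d_H(V,V')/\Delta\le1.$$
Since $Q_0=\lambda-\lambda'$, we have $\|P_j^\nu-P_j^{\nu'}\|_\infty\le C\mathcal E$ for all $j\le s$ other than $2$, and $\operatorname{osc}(P_2^\nu-P_2^{\nu'})\le C\mathcal E$.

Both covariances have rank at most $k-1<d$. Hence $\omega^\top(\Sigma-\Sigma')\omega$ is nonpositive somewhere and nonnegative somewhere, so its absolute value is at most its oscillation. By (4), the supremum bound holds for $j=2$ as well. It follows that the homogeneous polynomials $G_j^\nu-G_j^{\nu'}$, for $j\le s$, have coefficients of size $O(\mathcal E)$.

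There is a unit vector $e$ with $|e\cdot(v-v')|\ge c|v-v'|$ for all $v,v'\in V\cup V'$, because the excluded slabs have small total measure when $c$ is small. Take a unit vector $e'\perp e$ and put $\zeta(v)=(e+ie')\cdot v$. At $x=e+ie'$ we have $x\cdot x=0$, so only the term $l=0$ survives in (3). Thus
$$\Big|\int\zeta^j\,d(\nu-\nu')\Big|\le C\mathcal E,\qquad0\le j\le s.\tag{16}$$

**Interpolation.** Let $S$ be the image of both supports under $\zeta$. It has at most $2k$ points, lies in the unit disk, and has diameter at least $c$. By symmetry, assume that some point from $\nu$ is at distance at least $c\delta$ from all points from $\nu'$. Join points of $S$ that are closer than $c'\delta=c\delta/(2k)$, and let $S_1$ be the connected component of that point. Then $S_1$ contains no point from $\nu'$, and $\operatorname{dist}(S_1,S\setminus S_1)\ge c'\delta$.

Consider the divided difference of $\mathbf 1_{S_1}$ on a subset $S'\subset S$ with $j+1$ points. We claim that its modulus is at most $C\delta^{-j}$ and, for $j\ge1$, at most $C\delta^{1-j}/\operatorname{diam}S'$. The case $j=0$ is clear. For $j\ge1$, the divided difference vanishes if $\operatorname{diam}S'<c'\delta$. Otherwise both bounds follow by induction, using the divided-difference recursion at two points that realize the diameter.

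The order $j=2k-1$ occurs only for $S'=S$, whose diameter is at least $c$. So every divided difference is at most $C\delta^{1-s}$. By Newton's formula, the polynomial $p$ interpolating $\mathbf 1_{S_1}$ on $S$ has degree at most $s$ and coefficients of size at most $C\delta^{1-s}$. Now (16) gives
$$\varepsilon\le\int p(\zeta)\,d(\nu-\nu')\le C\delta^{1-s}\mathcal E.$$
By Lemma A.6(i), $\rho\ge c\,\delta^{s-1}\psi_s(\Delta)$. Since $\psi_s(t)/t^{s-1}$ is increasing for $s\le s_*$, this is at least $c\,\psi_s(\delta\Delta)$. This proves (15).

**Completion of Theorem 3.** Proposition A.5 and (9) give the Hellinger bound. Combined with (15) and (6), the proposition also gives $\mathbb P_\theta\{d_H(\hat V_n,V)>t\,r_n(s)\}\le C/t^2$. Integrating over $t$ gives the upper bound.

For the lower bound, start with equal weights on $k$ distinct points of a line through the origin. The map from weights and locations to the moments of orders $0,\dots,2k-1$ has a nonsingular confluent Vandermonde Jacobian. We can therefore perturb only the last moment while keeping the weights in $\mathcal A$. The two supports differ, since otherwise the first $k$ moments would force the same weights. By (2), the two energies differ by $O(|x|^{2-s})$.

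Dilate both measures by $c\,r_n(s)$ and use a common $\lambda$. For small $c$, Lemma A.6(ii), (6), and (9) show that the product laws have total variation distance at most $1/2$. The Hausdorff distance between their centers is of order $r_n(s)$. Le Cam's two-point inequality gives the lower bound. ∎

## E Proof for the Null Limit

Move the origin to $v_0$, write $f_0=f_{\theta_0}$, and let $\tau=\{n\lambda_0^2f_0(0)\}^{-1/(d+4)}$, which is below one for large $n$. Terms with index $s_*$ are omitted when $d$ is odd.

**Local coordinates.** For $\theta\in\Theta$, let $\nu$ be $\mu$ dilated by $1/\tau$, and define
$$h_\nu(y)=M_\nu(y)-\sum_{j<s_*}|y|^{2-j}P_j^\nu(\omega)-|y|^{-d/2}P_{s_*}^\nu(\omega)\mathbf 1\{|y|>1\}.$$
When the centers of $\nu$ are bounded, (1) and Lemma A.2(iii) give
$$|h_\nu(y)|\le\bar h(y):=C|y|^{-d/2}\min(|y|,1/|y|)^{1/2},\qquad\bar h\in L^2(\mathbb R^d).\tag{17}$$
By dominated convergence, $h_\nu$ depends continuously in $L^2$ on the weights and centers.

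Put $p_0=\sqrt n(\lambda-\lambda_0)$ and $p_j=\sqrt n\lambda P_j^\mu$ for $1\le j<s_*$, with the spherical mean removed from $p_2$. Put $p_{s_*}=\sqrt{n\log(1/\tau)}\,\lambda P_{s_*}^\mu$. The vector
$$p=p^{(n)}(\theta)=\big((p_j)_j,\ \lambda,\ a,\ V/\tau\big)$$
lies in a fixed finite-dimensional set $\mathcal P$, in which each $p_j$ is an arbitrary spherical polynomial of degree at most $j$. For $p\in\mathcal P$, define
$$g_{n,p}(x)=\sum_{j<s_*}|x|^{2-j}p_j(\omega)+\frac{|x|^{-d/2}p_{s_*}(\omega)\mathbf 1\{|x|>\tau\}}{\sqrt{\log(1/\tau)}}+\frac\lambda{\lambda_0}\frac{h_\nu(x/\tau)}{\sqrt{f_0(0)\tau^d}}.\tag{18}$$
Since $M_\mu(x)=\tau^2M_\nu(x/\tau)$, the function $-\sqrt n\log(f_\theta/f_0)$ equals $g_{n,p}$ up to an additive constant when $p=p^{(n)}(\theta)$.

If $\rho(\theta_0,\theta)\le t/\sqrt n$, then (10) puts all centers within $C_t\tau$ of the origin. Lemma A.6(i), with $\Delta=C_t\tau$, then bounds $p^{(n)}(\theta)$. By (11), the coordinates $\hat p_n$ and $\hat p_n^0$ of the maximizers over $\Theta$ and $\Theta_0$ are tight.

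**The limiting likelihood.** All statements in this paragraph are uniform for bounded $p$. The three terms of (18) have envelopes that are bounded in $L^2(f_0)$ and satisfy the Lindeberg condition. The first envelope is fixed, and the second is at most $C\tau^{-d/2}=o(\sqrt n)$. For the third, the condition reduces to $\int\bar h^2\mathbf 1\{\bar h>c\tau^{-2}\}\to0$.

The $L^2$ masses of the three terms concentrate on the separate ranges $|x|\asymp1$, $\tau\ll|x|\ll1$, and $|x|\asymp\tau$. Their cross-covariances, and the means of the last two terms, therefore tend to zero. The covariance of the first term does not depend on $n$. Those of the second and third converge to
$$f_0(0)\int_{S^{d-1}}p_{s_*}p'_{s_*}\qquad\text{and}\qquad\frac{\lambda\lambda'}{\lambda_0^2}\int h_\nu h_{\nu'}.$$
The maps $p\mapsto g_{n,p}$ are equicontinuous in $L^2(f_0)$. All these functions belong to one definable family, so their VC indices are bounded. These are the hypotheses of the central limit theorem for classes changing with $n$ (van der Vaart & Wellner, 1996, Theorem 2.11.22). Hence
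$$\Phi_n(p):=-2\mathbb G_ng_{n,p}-\operatorname{Var}g_{n,p}\ \Rightarrow\ \Phi(p):=2\mathbb G(p)-\operatorname{Var}\mathbb G(p)$$
in the topology of locally uniform convergence. Here $\mathbb G$ is a continuous centered Gaussian process with the covariance just described.

For $p=p^{(n)}(\theta)$, put $u=-(g_{n,p}-\mathbb Eg_{n,p})/\sqrt n$, so that $f_\theta=f_0e^u/\mathbb Ee^u$. Since $\lambda\to\lambda_0$ and the centers tend to zero, (1) shows that $u\to0$ uniformly on $|x|\le1$. Elsewhere, $|u|\le C|x|^2/\sqrt n$ by (17) and (18). Taylor's formula gives $n\log\mathbb Ee^u=\frac12\operatorname{Var}g_{n,p}+o(1)$. Therefore, with a deterministic error,
$$2\{\ell_n(\theta)-\ell_n(\theta_0)\}=\Phi_n(p)+o(1).\tag{19}$$

**Existence of the limit.** Regard $n$ as a real variable. The sets $S_n=p^{(n)}(\Theta)$ form a definable family in $\mathbb R_{\exp}$, and they share the point $p^{(n)}(\theta_0)$. For each $p$, the function $n\mapsto\operatorname{dist}(p,S_n)$ is thus bounded and eventually monotone, so it converges. Let $S$ be the set where the limit is zero. Every point of $S$ is a limit of points of $S_n$, and every subsequential limit of such points lies in $S$. Define $S^0$ from $\Theta_0$ in the same way.

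By tightness, every subsequence has a further subsequence along which $(\Phi_n,\hat p_n,\hat p_n^0)$ converges in law, say to $(\Phi,\hat p,\hat p^0)$. Pass to an almost surely convergent Skorokhod representation. Then $\hat p\in S$. Approximating any $p\in S$ by points of $S_n$ and using (19) gives $\Phi(\hat p)\ge\Phi(p)$. The same argument applies to $S^0$. Hence
$$\Lambda_n\Rightarrow\max_S\Phi-\max_{S^0}\Phi,\tag{20}$$
and both maxima are attained.

With probability tending to one, both maximizers satisfy $|\lambda/\lambda_0-1|\le c$ and $\sqrt{\lambda_0}\max_j|v_j|\le c$, for any fixed small $c$. By translation and scale equivariance, the statistic restricted to this neighborhood has a law free of $\theta_0$. So does the limit.

For a point mass, $P_2^\mu$ is constant and all higher terms vanish. Thus on $S^0$ the scalar $p_0$ and the linear function $p_1$ are free, the other $p_j$ vanish, $\lambda=\lambda_0$, and $\nu=\delta_0$.

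**The case $k\le d$.** Here $\Sigma$ is singular. By (4), bounded $p$ forces both $\bar v$ and $\Sigma$ to be $O(n^{-1/2})$, so $\max_j|v_j|=O(n^{-1/4})$. Consequently $p_j\to0$ for $j\ge3$, and $\nu\to\delta_0$.

The set $S$ therefore differs from $S^0$ only in allowing $p_2=-\omega^\top B^\circ\omega$. Here $B^\circ$ is the traceless part of a positive semidefinite matrix $B$ of rank at most $k-1$. Every such $B$ occurs, jointly with any $(p_0,p_1)$, by taking affine images of a regular simplex with $k$ vertices.

Under $f_0$, the function $\omega^\top B^\circ\omega$ is uncorrelated with $x$ and $|x|^2$, and its variance is $2\|B^\circ\|_F^2/\{d(d+2)\}$. The $(p_0,p_1)$ terms thus cancel in (20). After rescaling $B$,
$$\Lambda=\max_B\big\{2\langle W,B^\circ\rangle-\|B^\circ\|_F^2\big\}=\|W\|_F^2-\min_{B,\ t\in\mathbb R}\|W-B-tI\|_F^2.$$
The matrices $B+tI$ are exactly the symmetric matrices whose $d-k+1$ smallest eigenvalues coincide. By the Hoffman–Wielandt inequality, the minimum is $\sum_{i\ge k}(\eta_i-\bar\eta)^2$, where $\bar\eta$ is the mean of $\eta_k,\dots,\eta_d$. Since $\sum_i\eta_i=0$, this gives Theorem 4(i).

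**The case $d=1$.** Now $s_*=5/2$ and $P_2^\mu$ is constant, so $p_2=0$. Bounded $p_1$ forces the mean $\bar v/\tau=O(n^{-3/10})$ of $\nu$ to tend to zero. Every mean-zero $\nu$ occurs in $S$, jointly with any $(p_0,p_1)$, by dilating it by $\tau$ and translating by $O(n^{-1/2})$. For such $\nu$, (4) gives the stated formula for $h_\nu$. The third term of (18) has the limiting covariance of $\int h_\nu\,d\mathbb B$, and the $(p_0,p_1)$ terms again cancel in (20). This proves Theorem 4(ii). ∎

## F Related Literature

The closest work is Wu et al. (2026), to whom the density, its identifiability at separated centers, and the center-equality statistic are due. To our knowledge, no detection boundary, minimax rate, or null limit has been published for this model. The value $d/(d-2)$ already appears in the stability analysis of the fuzzy $c$-means iteration by Yu et al. (2004), whose criterion concerns the second-order term in (4). Theorem 2 depends on the higher-order terms.

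For mixtures, moment matching and the exponent $4k-2$ come from Heinrich and Kahn (2018), and the lower bound in Appendix D uses their kind of construction. Wu and Yang (2020) recover atoms from moments by polynomial interpolation, and Nguyen et al. (2026) use divided differences to obtain separation-dependent bounds. Ho and Nguyen (2016) tie rates to the solvability of polynomial systems, as we do through $s_k$. These arguments use smooth kernels and a density that is linear in the mixing measure. In WFCM the dependence is nonlinear, and the higher terms of the expansion are singular at the common center. Nonstandard rates and logarithmic gains caused by singularities are classical for location models (Ibragimov & Has'minskii, 1981).

Removing logarithms through local geometry follows Gassiat and van Handel (2014). Doss et al. (2023) obtain the uniform parametric Hellinger rate for Gaussian mixtures with an estimator built from tests. Zhang and Volgushev (2026) obtain a parametric rate for the nonparametric MLE at a fixed finitely supported truth. Our bound is uniform in the truth and applies to the WFCM MLE itself. Lemma A.1 is a form of the Bautin-ideal argument for Bernstein inequalities (Françoise & Yomdin, 1997).

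Drton (2009) used semialgebraic tangent cones to derive likelihood-ratio limits at singularities. Appendix E adapts that idea to coordinates with several scales. Recent limit theory for singular information and for strongly identifiable mixtures is given by Ekvall et al. (2026) and Le et al. (2026). For $k=d$ and $k=2$, the laws in Theorem 4(i) are those of the directional uniformity statistics of Bingham (1974) and, up to a monotone transformation, Anderson and Stephens (1972).

The bound of $2d$ nodes is classical for cubature with vanishing third moments (Möller, 1979). Appendix C also allows the nonzero third moments that masking permits in the Newtonian case. Radial laws of the beta type used there are familiar in Riesz potential theory (Landkof, 1972).
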